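# The exact worst-case gradient rate of a time-scaled Tikhonov flow with a non-monotone coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a convex function on a Hilbert space, with a Lipschitz gradient and at least one minimizer. We ask how fast $\nabla f(x(t))$ must vanish along $\dot x+\beta(t)\nabla f(x)+cx=0$, where $\beta\to+\infty$ is prescribed and need not be monotone. We assume that $\beta$ changes by a bounded factor in unit time, and that the squares of its relative oscillations on dyadic time scales have a bounded sum. For each such $\beta$, in infinite dimension, the worst gradient at time $T$, over normalized problems started at any time up to $T-1$, is of exact order $(1+K(T))/\beta(T)$. Here $K(T)$ is an explicit seminorm of the samples $\beta(T)/\beta(T-2^{-k})$. The main part of this result is the lower bound. Under an additional exponential growth condition, it is reached from the origin at the fixed initial time. We then obtain a necessary and sufficient condition on $\beta$ for any given rate to hold along all trajectories. As an application, two coefficients whose ripples are mirror images of each other have the different optimal rates $1/\beta$ and $\sqrt{\ln\beta}/\beta$.

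## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and $f:\mathcal H\to\mathbb R$ a convex function with a Lipschitz gradient. We suppose that the problem
$$\min\{f(x):x\in\mathcal H\}\tag{$\mathcal P$}$$
has solutions, and write $x^*$ for the one of least norm. This paper concerns the system
$$\dot x(t)+\beta(t)\nabla f(x(t))+cx(t)=0,\qquad c>0,\quad \beta(t)\to+\infty.\tag{1}$$

After a change of time, (1) is the steepest descent with a vanishing Tikhonov term. Its trajectories converge strongly to $x^*$, by the results of Attouch and Cominetti [2] and of Cominetti, Peypouquet and Sorin [3]. Rates for nonincreasing Tikhonov parameters are given in [4] and, for flows of probability measures, in [6].

Bagy, Chbani and Riahi [1] study (1) for monotone $\beta\in\mathcal C^2$ with $\dot\beta/\beta\le c-\mu$, $\mu>0$, and a condition on $\ddot\beta$. They prove $\|\nabla f(x(t))\|=\mathcal O(\beta(t)^{-1/2})$, with a little $o$ when $\dot\beta/\beta\to0$, and they observe a faster decay numerically. The best estimate we know is due to Boţ and Nguyen [5, Proposition 2.6]. It holds for monotone operators and $\beta\in\mathcal C^1$, and in the time of (1) it reads
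$$\|\nabla f(x(t))\|=\mathcal O\Big(e^{-ct}+\frac1{\beta(t)}+\int_{t_0}^te^{-c(t-s)}\frac{|\dot\beta(s)|}{\beta(s)^2}\,ds\Big).\tag{2}$$
This gives $\mathcal O(1/\beta)$ in the setting of [1]. When $\beta$ oscillates, (2) counts its whole variation, and it is not clear which oscillations really slow down a gradient system.

We answer this question for each individual $\beta$ in a class that contains the coefficients of [1], as well as all those for which $\ln\beta$ has uniformly bounded quadratic variation on unit intervals. Sample $\beta(T)/\beta$ at the times $T-2^{-k}$, down to the scale $1/\beta(T)$. Split the samples into a part measured by its variation and a part measured in $\ell^2$, and let $K(T)$ be the least total cost. In infinite dimension, for normalized data and any starting time up to $T-1$, we show that
$$\text{the worst value of }\|\nabla f(x(T))\|\text{ is of order }\frac{1+K(T)}{\beta(T)}.\tag{3}$$
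The upper bound is a short energy argument. The lower bound requires an objective built for the given $\beta$, and we know of no earlier bound of this kind. Under an exponential growth condition it yields a single objective and a single trajectory that violate any better rate.

Several ingredients are borrowed. The quantity $K(T)$ is a Peetre $K$-functional [12]. An energy anchored at the terminal time appears in Suh, Roh and Ryu [7]. We recover a convex function from prescribed gradients as in Rockafellar [8], and reduce the smooth case to the nonsmooth one as in Taylor, Hendrickx and Glineur [9]. Bad trajectories that keep turning into new directions go back to Baillon [10]; see also [11]. Our turning curve is a smoothed variant of the Wiener spiral [14].

Section 2 states and proves (3). Section 3 treats cases where $K$ is bounded, and Section 4 compares two mirror-image coefficients. Section 5 discusses the hypotheses. The geometric lemma behind the lower bound is proved in the Appendix.

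## 2 Exact gradient rate for the continuous system

We write $\Delta a_k=a_k-a_{k-1}$. For a real sequence $h$ on a finite interval $I$ of integers, define the seminorm
$$[h]_I=\min_\psi\Big\{\sum_{k-1,\,k\in I}|\Delta\psi_k|+\Big(\sum_{k\in I}(h_k-\psi_k)^2\Big)^{1/2}\Big\}.$$
Call $T$ *admissible* if $T\ge t_0+1$ and $\beta(T)\ge2$. For such $T$, put
$$N=\lceil\log_2\beta(T)\rceil,\qquad \varepsilon(t)=\frac{\beta(T)}{\beta(t)},\qquad\varepsilon_k=\varepsilon(T-2^{-k}),\qquad K(T)=[\varepsilon]_{\{0,\dots,N\}}.$$
For $k\ge1$, let $S_k=[T-2^{1-k},T-2^{-k}]$ and $o_k=\max_{S_k}\varepsilon-\min_{S_k}\varepsilon$. Our conditions are the following.

$(\mathbf H_f)$ The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $\operatorname{argmin}f\ne\emptyset$.

$(\mathbf H_{\rm osc})$ The function $\beta$ is continuous and positive on $[t_0,+\infty[$ and tends to $+\infty$. There is $\Lambda\ge1$ such that $\beta(t)\le\Lambda\beta(s)$ for $|t-s|\le1$, and $\sum_{k=1}^No_k^2\le\Lambda^2$ for every admissible $T$.

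Some statements also use exponential growth, in the following form.

$(\mathbf H_{\rm exp})$ There is $\kappa\in\,]0,1[$ such that $c\int_{t_0}^te^{-c(t-s)}\beta(s)\,ds\le(1-\kappa)\beta(t)$ for all $t\geq t_0$.

For a continuous $\beta\to+\infty$, condition $(\mathbf H_{\rm osc})$ holds if $\ln\beta$ has uniformly bounded quadratic variation on unit intervals, or is uniformly Hölder on them.

We use standard properties of the Moreau envelope $F_\lambda$ of a continuous convex function $F$ [13]. It is convex, it has the same minimizers as $F$, and its gradient is $1/\lambda$-Lipschitz. Moreover, $\nabla F_\lambda(x)=g$ if and only if $g\in\partial F(x-\lambda g)$, and $\partial_\lambda F_\lambda=-\frac12\|\nabla F_\lambda\|^2$.

**Lemma 1.** *Let $h$ take values in $[0,H]$.*

*(i) An optimal $\psi$ exists with values between $\min h$ and $\max h$. Also $[h]_I\le H|I|^{1/2}$, and $[h]_I=0$ if $|I|=1$.*

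*(ii) If $I,I'$ are disjoint and adjacent, then $[h]_I\le[h]_{I\cup I'}\le[h]_I+[h]_{I'}+H$.*

*(iii) If $I=\{p+1,\dots,p'\}$, there are $a_p,\dots,a_{p'}\in[0,2]$ with $a_p=a_{p'}=0$ and $\sum_I(\Delta a_k)^2\le9$ such that*
$$\sum_{k\in I}h_k\Delta a_k\ge[h]_I-H,\qquad -2H\le\sum_{p<k\le j}h_k\Delta a_k\le[h]_I+2H\quad(j\in I).$$

*Proof.* For (i), truncate $\psi$, and try a constant $\psi$. For (ii), restrict or concatenate optimal sequences.

For (iii), the Hahn–Banach theorem gives a linear form $\ell$ with $|\ell|\le[\cdot]_I$ and $\ell(h)=[h]_I$. It vanishes on constants, so $\ell(g)=\sum_I g_k\Delta a'_k$ with $a'_p=a'_{p'}=0$. Testing on indicators of initial segments gives $|a'_k|\le1$. The bound $[\cdot]_I\le\|\cdot\|_2$ gives $\sum(\Delta a_k')^2\le1$.

Let $h^j$ be $h$ with the entries after $j$ replaced by $0$. By (ii), both $[h^j]_I$ and $[h-h^j]_I$ are at most $[h]_I+H$. Hence $-H\le\ell(h^j)\le[h]_I+H$. Now add $1$ to $a'_k$ for $p<k<p'$. This changes each partial sum by at most $H$. ∎

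The next lemma supplies the gradients of the worst objective. Think of $h_kb-v_k$ as the velocity at the $k$-th time scale. Properties (V3) and (V4) are convexity inequalities with room to spare, and yet $\|v_k\|$ grows from $1$ to the order of $[h]$.

**Lemma 2.** *Given $H\ge2$ and $\Gamma\ge1$, there are $\sigma\in\,]0,1[$ and $Q_*>0$ with the following property. Let $h_k\in[0,H]$ and $\eta_k\ge0$, for $0\le k\le\bar q$, satisfy*
$$|\Delta h_k|\le\eta_k,\qquad\sum\eta_k^2\le\sigma^{12},\qquad Q:=[h]_{\{1,\dots,\bar q\}}\ge Q_*.$$
*Then, in any infinite-dimensional Hilbert space, there are vectors $d,b,v_0,\dots,v_q$ with $q\le\bar q$, and positive numbers $w_k\ge\eta_k$, such that:*

*(V1) $\|d\|=\|v_0\|=\langle b,d\rangle=1$, $\|b\|^2\le2$, $\langle v_0,b\rangle=0$ and $\|v_q\|\ge\sigma Q/12$. For all $k$, $\langle v_k,d\rangle=0$, $\langle v_k,b\rangle\ge0$ and $\|v_k\|\le Q$.*

*(V2) $w_0\le1/\Gamma$. For $k\ge1$, $\frac23\le w_k/w_{k-1}\le\frac32$ and $\|\Delta v_k\|\le w_k$.*

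*(V3) For $k\ge1$, $\langle\Delta v_k,h_kb-v_k\rangle\ge\Gamma w_k^2$.*

*(V4) Each pair $0\le i<j\le q$ satisfies one of the two conditions*
$$\langle v_j-v_i,h_ib-v_i\rangle\ge\tfrac14\|v_j-v_i\|^2+\Gamma\sum_{i<l\le j}w_l^2,\tag{4}$$
$$\langle v_j-v_i,hb-v\rangle\ge\tfrac14\quad\text{for all }h\in[0,H]\text{ and }v\in[v_{\max(i-1,0)},v_i].\tag{5}$$

**Theorem 3.** *Assume $(\mathbf H_{\rm osc})$ and fix $L>0$. There are $C_1,C_2>0$, depending only on $c,L,\Lambda$, such that the following hold for every admissible $T$.*

*(a) If $f$ satisfies $(\mathbf H_f)$ and $x$ solves (1) on $[s,T]$ with $s\le T-1$, then*
$$\|\nabla f(x(T))\|\le C_1\big(\|x(s)\|+\|x^*\|\big)\frac{1+K(T)}{\beta(T)}.$$

*(b) If $\dim\mathcal H=\infty$, there are $f$ satisfying $(\mathbf H_f)$ with $\|x^*\|\le1$, and a solution of (1) on $[T-1,T]$ with $\|x(T-1)\|\le1$, such that*
$$\|\nabla f(x(T))\|\ge C_2\,\frac{1+K(T)}{\beta(T)}.$$

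*(c) If $\dim\mathcal H=\infty$ and $(\mathbf H_{\rm exp})$ holds, the same lower bound is reached, for some such $f$, by the solution with $x(t_0)=0$. In this case $C_2$ also depends on $\kappa$.*

In the proof, $K=K(T)$, and $C$ denotes constants that depend only on the parameters listed. We fix an optimal $\psi$ for $K$ with values in $[1/\Lambda,\Lambda]$.

### 2.1 Proof of the upper bound

Suppose $\min f=0$, and put $R=\|x(s)\|+\|x^*\|$. By convexity,
$$\frac d{dt}\|x-x^*\|^2+2\beta f(x)\le c\big(\|x^*\|^2-\|x-x^*\|^2\big).$$
Hence $\|x-x^*\|\le R$. Integration over $S_1$ gives $t_1\in S_1$ with $\beta(T)f(x(t_1))\le CR^2$.

On $S_k$, $1\le k\le N$, put $\phi=\beta(T)f+\frac c2\psi_k\|\cdot\|^2$. On $[T-2^{-N},T]$, keep $k=N$. With $g=\nabla\phi(x)$, the system reads
$$\varepsilon\dot x=-g+\omega,\qquad\omega=c(\psi_k-\varepsilon)x.$$
Let $\tau(t)=2^{-N}+\int_t^Tdr/\varepsilon(r)$, and define the energy
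$$E(t)=\frac{\phi(x)-\phi_\tau(x)}{\tau}=\max_y\Big\{\frac{\phi(x)-\phi(y)}\tau-\frac{\|x-y\|^2}{2\tau^2}\Big\}.$$
At the maximizer $y$, the vector $p=(x-y)/\tau$ equals $\nabla\phi(y)$. Convexity gives
$$\tau\|p\|^2\le\phi(x)-\phi(y)\le\tau\langle g,p\rangle,$$
so $E\ge\frac12\|p\|^2$. Comparing $y$ with $x^*$ in the maximum gives $\|y\|\le CR$. Inside each interval,
$$\varepsilon\tau\dot E=\langle g-p,\omega-g\rangle+\frac{\phi(x)-\phi(y)}\tau-\|p\|^2\le\langle g-p,\omega\rangle-\|g-p\|^2\le\tfrac14\|\omega\|^2.$$
When $\psi_{k-1}$ is replaced by $\psi_k$, we use the new maximizer to bound the jump of $E$ by
$$\frac{c|\Delta\psi_k|}{2\tau}\,\big|\|x\|^2-\|y\|^2\big|\le CR\,|\Delta\psi_k|\sqrt{\sup E}.$$
Here the supremum is over $[t_1,T]$. We also have $E(t_1)\le CR^2$ and
$$\int_{t_1}^T\frac{\|\omega\|^2}{\varepsilon\tau}\,dt\le CR^2\Big(1+\sum_{k=1}^N\big(|\varepsilon_k-\psi_k|+o_k\big)^2\Big)\le CR^2(1+K^2).$$
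Thus $\sup E\le CR^2(1+K^2)+CRK\sqrt{\sup E}$, and $\|p(T)\|\le CR(1+K)$. Finally, $\tau(T)\le1/\beta(T)$ and $\nabla\phi$ is $(L\beta(T)+c\Lambda)$-Lipschitz, so $\|g(T)\|\le C\|p(T)\|$. This proves (a). ∎

### 2.2 Proof of the lower bounds

We prescribe $G(t)=\beta(T)\nabla f(x(t))$, solve the resulting linear equation
$$\varepsilon\dot x=-G-c\varepsilon x,\tag{6}$$
and construct $f$ afterwards. It suffices to obtain $\|x(s)\|,\|x^*\|\le C$, where $s$ is the starting time. Indeed, replacing $f$ by $\rho^2f(\cdot/\rho)$ preserves $L$ and multiplies trajectories by $\rho$. Put $\lambda=1/(L\beta(T))$.

**Step 1: the initial motion.** We need a solution of $\dot\xi+c\xi=1/\varepsilon$ on $[s,T]$ such that
$$c\varepsilon\xi\le1-\kappa\ \text{ on }[s,T],\qquad\xi(T)\ge\kappa,\qquad|\xi(s)|\le1/\kappa.\tag{7}$$
Such a $\xi$ is increasing.

- For (c), take $s=t_0$ and $\xi(t_0)=0$. Then $\xi(T)\ge e^{-c}/\Lambda$, and $(\mathbf H_{\rm exp})$ gives (7) after decreasing $\kappa$.
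- For (b), take $s=T-1$ and $\xi(T)=1/(2c\Lambda)$. Solving backwards shows $\xi\le\xi(T)$, so (7) holds for some $\kappa=\kappa(c,\Lambda)\in\,]0,1[$.

Suppose first that $K$ is at most a given constant. Take a unit vector $d$, $F=\max\{-\langle d,\cdot\rangle,-\xi(T)-\lambda\}$ and $f=F_\lambda/\beta(T)$. Then $x=\xi d$ is a solution with $\|\nabla f(x(T))\|=1/\beta(T)$, which is enough.

From now on, $K$ exceeds any required constant. Put $H=4/\kappa$ and $\Gamma=160\Lambda^2$, and take $\sigma$ from Lemma 2.

**Step 2: choice of the scales.** Let $\hat o_k=\sup_{l\ge0}(2/3)^lo_{k+l}$. Since $o_k\le\Lambda$ for all $k$, we have $\sum_{k=1}^N\hat o_k^2\le C$.

Discard the first and the last $\lceil7\log_2K\rceil$ indices of $\{0,\dots,N\}$. By Lemma 1, this reduces the seminorm by at most $C\sqrt{\ln K}$. Cut the rest greedily into at most $C$ intervals, each of which is a singleton or satisfies
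$$\sum\hat o_k^2\le\big(\sigma^6/(2H\Lambda)\big)^2.$$
By Lemma 1, the seminorm of $\varepsilon$ on one of these intervals is at least $K/C$.

Shift all indices so that this interval is $\{0,\dots,\bar q\}$. The length $\tau_k=2^{-k}\tau_0$ of $S_k$ then satisfies
$$\tau_0\le K^{-7},\qquad\lambda/\tau_k\le CK^{-7}\quad(0\le k\le\bar q).\tag{8}$$
Let $t_*$ be the left endpoint of $S_0$, and put
$$Z=H\xi(t_*),\qquad h(t)=H-2-cZ\varepsilon(t),\qquad h_k=H-2-cZ\varepsilon_k.$$
By (7) and (8), $2\le Z\le H\Lambda/c$, and $2\le h\le H$ on $[t_*,T]$. Define
$$\eta_k=cZ\hat o_k+K^{-2}\big(|\varepsilon_k-\psi_k|+|\Delta\psi_k|^{1/2}+2^{-k}\big).$$
The second term has $\ell^2$ norm at most $C/K$. So Lemma 2 applies, with $K/C\le Q\le CK$. Extend its sequence $w$ by $w_k=(3/2)^{k-q}w_q$ for $k>q$. Then
$$cZo_k\le w_k\quad\text{for all }k\ge0.\tag{9}$$

**Step 3: the trajectory.** For a vector $\bar u$ to be chosen, put
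$$v_{-1}=-2b,\qquad y_{-1}=0,\qquad y_k=c\psi_k\bar u\quad(0\le k\le q).$$
Let $v(t)$ pass affinely from $v_{k-1}$ to $v_k$ on $S_k$, for $0\le k\le q$, and be constant before and after. Define $y(t)$ in the same way, and set
$$G=-(H-2)b+v-y,\qquad G_k=-(H-2)b+v_k-y_k.$$
Solve (6) with $x(s)=H\xi(s)b$. Up to time $t_*$ we have $G=-Hb$ and $x=H\xi b$. Afterwards $u=x-Zb$ satisfies
$$\varepsilon\dot u=hb-v+y-c\varepsilon u,\qquad u(t_*)=0.$$
The map $\bar u\mapsto u(T)$ is $C\tau_0$-Lipschitz, so we can choose $\bar u=u(T)$. Since $\|v\|\le CK$ and $T-t_*=2\tau_0$,
$$\|u\|,\|y\|\le CK^{-6},\qquad\|\bar u-u\|\le CK^{-6}2^{-k}\ \text{ on }S_k,\qquad\|\Delta y_k\|\le CK^{-2}\eta_k^2\quad(1\le k\le q).\tag{10}$$

Put $J=x-\lambda G$. After $t_*$,
$$\varepsilon\dot J=hb-v+\nu,\qquad\nu=y-c\varepsilon u-\lambda\varepsilon\dot G.$$
We claim that
$$\|\nu\|\le CK^{-4}\min\{1,w_k\}\quad\text{on }S_k,\ k\ge0.\tag{11}$$
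The bound $\|\nu\|\le CK^{-6}$ follows from (8) and (10). It settles $k=0$, since $w_0\ge K^{-2}$.

For $k\ge1$, write $y=c\psi(t)\bar u$, where $\psi(t)$ interpolates the $\psi_k$ and is constant after $S_q$. The definition of $\eta_k$ and (9) give $|\psi(t)-\varepsilon(t)|\le CK^2w_k$ and $2^{-k}\le K^2w_k$. Now apply (10) to
$$y-c\varepsilon u=c(\psi(t)-\varepsilon)\bar u+c\varepsilon(\bar u-u),$$
and note that $\lambda\|\dot G\|\le CK^{-7}w_k$. This proves (11).

**Step 4: two monotonicity inequalities.** We show that, for almost every $r$ and all $t>r$,
$$\langle\dot G(r),J(t)-J(r)\rangle\ge0,\tag{12}$$
$$\langle G(t)-G(r),\dot J(r)\rangle\ge0.\tag{13}$$

*Proof of (12).* Let $1\le i\le q$ and $l\ge0$. On $S_{i+l}$, (V2), (9) and (11) give
$$\|\varepsilon\dot J-(h_ib-v_i)\|\le9(3/2)^lw_i.$$
Also $\|\varepsilon\dot J\|\le CK$, so $\|\Delta y_i\|\,\|\varepsilon\dot J\|\le w_i^2$ by (10). Hence (V3) yields
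$$\varepsilon\langle\Delta G_i,\dot J\rangle\ge\varrho_i\big(\Gamma-10(3/2)^l\big)\quad\text{on }S_{i+l},\tag{14}$$
with $\varrho_i=w_i^2$.

For $i=0$ we have $\Delta G_0=2b+v_0-y_0$, with $\|2b+v_0\|\le3$ and $\langle2b+v_0,hb-v_0\rangle\ge3$. On $S_0$, write $v=\chi v_0-2(1-\chi)b$ with $\chi\in[0,1]$. We get
$$\varepsilon\langle\Delta G_0,\dot J\rangle\ge2\quad\text{on }S_0.\tag{15}$$
On $S_l$, $l\ge1$, the same quantity is at least $2-3\|v-v_0\|\ge2-9(3/2)^l/\Gamma$. So (14) also holds for $i=0$, with $\varrho_0=1/\Gamma$.

By (14), $\langle\Delta G_i,\dot J\rangle$ is nonnegative on $S_i\cup S_{i+1}$, and its integral over $S_{i+1}$ is at least $40\Lambda\varrho_i\tau_i$. The integral of its negative part over all later intervals is at most
$$10\Lambda\varrho_i\tau_i\sum_{l\ge2}(3/4)^l<40\Lambda\varrho_i\tau_i.$$
Since $\dot G=\Delta G_i/\tau_i$ on $S_i$ for $0\le i\le q$, and $\dot G=0$ elsewhere, (12) follows.

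*Proof of (13).* Let $r\in S_i$ with $0\le i\le q$. Put $P=\varepsilon\dot J(r)$ if $i\ge1$, and $P=h(r)b-v_0+\nu(r)$ if $i=0$. We first check that
$$\langle G_j-G_i,P\rangle\ge0\qquad(i<j\le q).\tag{16}$$
If (5) holds, the terms containing $\nu$ or $y$ are at most $CK^{-3}$ in size, and (16) follows. If (4) holds, use $\|P-(h_ib-v_i)\|\le3w_i$ and (10) to obtain
$$\langle G_j-G_i,P\rangle\ge\tfrac14\|v_j-v_i\|^2-3w_i\|v_j-v_i\|+(\Gamma-1)\sum_{i<l\le j}w_l^2\ge(\Gamma-1)w_{i+1}^2-9w_i^2\ge0.$$

If $t\in S_i$, then $G(t)-G(r)$ is a nonnegative multiple of $\Delta G_i$, and (14) gives (13). Otherwise $G(t)$ is a convex combination of the $G_j$ with $j\ge i$, so we may assume $G(t)=G_j$. For $i\ge1$, (13) then follows from (14) and (16). For $i=0$,
$$\varepsilon\dot J=\chi P+(1-\chi)\big((h+2)b+\nu\big),\qquad G_j-G(r)=(G_j-G_0)+(1-\chi)\Delta G_0.$$
By (V1), (10) and (11), $\langle G_j-G_0,(h+2)b+\nu\rangle\ge-1$. With (15) and (16), this gives
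$$\varepsilon\langle G_j-G(r),\dot J\rangle\ge-(1-\chi)+2(1-\chi)\ge0.$$

For $r<t_*$, the vector $\dot J(r)$ is a positive multiple of $b$, and $\langle G_j-G_{-1},b\rangle\ge2-C\|y_j\|\ge0$ for $j\ge0$. After $S_q$, $G$ is constant. So (13) holds in all cases.

**Step 5: the objective.** Put
$$\Phi(t)=\int_s^t\langle G,\dot J\rangle\,dr,\qquad\ell_t(z)=\Phi(t)+\langle G(t),z-J(t)\rangle,\qquad F=\sup_{s\le t\le T}\ell_t.$$
The difference $\Phi(t')-\ell_t(J(t'))$ equals
$$\int_t^{t'}\langle\dot G(r),J(t')-J(r)\rangle\,dr\quad(t'>t),\qquad\int_{t'}^t\langle G(t)-G(r),\dot J(r)\rangle\,dr\quad(t'<t).$$
Both integrals are nonnegative, by (12) and (13). Thus $F$ is convex and Lipschitz, $F(J(t))=\Phi(t)$, and $G(t)\in\partial F(J(t))$.

It remains to create a minimizer. By (V1) and (10), $\langle G(t),d\rangle\le-1$ for all $t$. Hence the point $z=J(T)+d$ satisfies $F(z)\le\Phi(T)-1$ and $\|z\|\le C$. The function $\Phi$ decreases before $t_*$, and varies by at most $CK^2\tau_0\le1$ afterwards. So $\Phi\ge F(z)$ throughout.

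Consequently $\tilde F=\max\{F,F(z)\}$ is minimized at $z$, and $G(t)\in\partial\tilde F(x(t)-\lambda G(t))$. The function $f=\tilde F_\lambda/\beta(T)$ satisfies $(\mathbf H_f)$, and $\beta(T)\nabla f(x(t))=G(t)$. By (6), $x$ solves (1). Finally,
$$\beta(T)\|\nabla f(x(T))\|=\|G_q\|\ge\sigma Q/12-C\ge K/C.$$
This proves (b) and (c). ∎

### 2.3 Rates valid along every trajectory

**Corollary 4.** *Assume $(\mathbf H_{\rm osc})$, $(\mathbf H_{\rm exp})$ and $\dim\mathcal H=\infty$. For a positive function $\varrho$, the following are equivalent.*

*(i) For every $f$ satisfying $(\mathbf H_f)$ for some $L$, and every solution of (1) on $[t_0,+\infty[$, we have $\|\nabla f(x(t))\|=\mathcal O(\varrho(t))$.*

*(ii) $(1+K(t))/\beta(t)=\mathcal O(\varrho(t))$.*

*In particular, the rate $\mathcal O(1/\beta)$ always holds if and only if $K$ is bounded.*

*Proof.* Theorem 3(a) shows that (ii) implies (i). If (ii) fails, choose $T_n\to+\infty$ with $(1+K(T_n))/\beta(T_n)\ge4^n\varrho(T_n)$. Split $\mathcal H$ into orthogonal infinite-dimensional subspaces $\mathcal H_n$, $n\geq1$. Let $f_n$ be given on $\mathcal H_n$ by Theorem 3(c), with $T=T_n$, $L=1$ and $\min f_n=0$. Put
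$$f(x)=\sum_n4^{-n}f_n(2^nx_n).$$
This function is convex, is minimized at $(2^{-n}x_n^*)_n$, and has a $1$-Lipschitz gradient. The system decouples, so the solution with $x(t_0)=0$ satisfies $\|\nabla f(x(T_n))\|\ge C_22^n\varrho(T_n)$. ∎

## 3 Particular cases

### 3.1 Coefficients of bounded variation

Suppose that $\beta\to+\infty$ is continuous and that $\ln\beta$ has uniformly bounded variation on unit intervals. Then $(\mathbf H_{\rm osc})$ holds, and the choice $\psi_k=\varepsilon_k$ shows that $K$ is bounded.

**Corollary 5.** *For such $\beta$, and under $(\mathbf H_f)$, every solution satisfies $\|\nabla f(x(t))\|=\mathcal O(1/\beta(t))$.*

This covers the coefficients of [1], for which the estimate already follows from (2). It also covers $t^me^{\gamma t}$ for every $\gamma>0$. In general, Lemma 1(i) gives $K\le C\sqrt{\ln\beta}$. So under $(\mathbf H_{\rm osc})$, the rate (3) lies between $1/\beta$ and $\sqrt{\ln\beta}/\beta$.

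### 3.2 Quadratic objectives

Let $\nabla f(x)=A(x-x^*)$, with $A$ bounded, self-adjoint and nonnegative. Then $g=\nabla f(x)$ solves $\dot g=-(\beta A+c)g-cAx^*$. Hence
$$g(T)=Ae^{-c-A\int_{T-1}^T\beta}\big(x(T-1)-x^*\big)-c\Big(\int_{T-1}^TAe^{-c(T-t)-A\int_t^T\beta}\,dt\Big)x^*.$$
By the spectral theorem, both operators have norm at most $\Lambda/\beta(T)$. So $\|g(T)\|=\mathcal O(1/\beta(T))$ under $(\mathbf H_{\rm osc})$, however large $K$ is. The loss in Theorem 3 is therefore a nonlinear effect.

## 4 An example comparing two mirror-image coefficients

Let $t_0=0$, $\gamma>0$ and $0<\delta<\gamma/c$. For $j\ge1$, choose an amplitude $\delta_j\in[0,\delta]$ and an integer $1\le n_j\le\sqrt j$. With $N_j=\lceil\gamma j/\ln2\rceil$, put
$$m_j(r)=1+\delta_j\sin^2\Big(\pi n_j\min\Big\{1,\frac{\log_2(1/r)}{N_j}\Big\}\Big)\quad(0<r\le1),\qquad m_j(0)=1.$$
For $j-1\le t\le j$, define the $\mathcal C^1$ coefficients
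$$\beta_+(t)=\frac{e^{\gamma t}}{m_j(t-j+1)},\qquad\beta_-(t)=\frac{e^{\gamma t}}{m_j(j-t)}.$$
Both have $n_j$ ripples on $[j-1,j]$. Those of $\beta_+$ crowd at the beginning of the interval, and those of $\beta_-$ at its end.

**Corollary 6.** *Both coefficients satisfy $(\mathbf H_{\rm osc})$ and $(\mathbf H_{\rm exp})$. For $\beta_+$, the function $K$ is bounded. For $\beta_-$, the quantity $1+K(j)$ is of exact order $1+\delta_jn_j$.*

*Proof.* Since $e^{\gamma t}/(1+\delta)\le\beta_\pm\le e^{\gamma t}$, condition $(\mathbf H_{\rm exp})$ holds with $1-\kappa=c(1+\delta)/(c+\gamma)$. Note also that $|m_j'(r)|\le Cj^{-1/2}/r$.

For $\beta_+$, write $T=j+a$ with $0\le a<1$. If $2^{-k}\le a/4$, then $o_k\le C2^{-k}/a$. If $k\ge2$ and $2^{-k}\ge a$, then $S_k\subset[j-\frac12,j]$ and $o_k\le C2^{-k}$. At most three indices remain. Thus $\sum o_k\le C$, which gives $(\mathbf H_{\rm osc})$ and $K\le C$.

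For $\beta_-$, all but at most six of the intervals $S_k$ lie at distance at least $2^{-k-1}$ from the integers. For these, $o_k\le C(2^{-k}+T^{-1/2})$. As $N\le CT$, condition $(\mathbf H_{\rm osc})$ follows.

At $T=j$ we have $\varepsilon_k=1+\delta_jg_k+\mathcal O(2^{-k})$, where $g_k=\sin^2(\pi n_jk/N_j)$. It remains to show that $[g]$ is of order $n_j$. The choice $\psi=g$ gives $[g]\le2n_j$.

Conversely, for large $j$, each of the $n_j$ periods contains at least $N_j/(4n_j)$ indices with $g_k\le\frac14$, and as many with $g_k\ge\frac34$. On each period, either $\psi$ varies by at least $\frac14$, or $|g_k-\psi_k|\ge\frac18$ on one of these two sets. One alternative occurs on at least half of the periods. Therefore
$$[g]\ge\tfrac18\min\{n_j,\sqrt{N_j/8}\}\ge n_j/C.\qquad∎$$

In infinite dimension, Theorem 3 and Corollary 4 now give the following.

- Take $\delta_j=\delta$ and $n_j=\lfloor\sqrt j\rfloor$. The optimal rate is $1/\beta$ for $\beta_+$. For $\beta_-$, the rate $\sqrt{\ln\beta}/\beta$ holds, and no rate $o(\sqrt{\ln\beta}/\beta)$ holds for all trajectories. Yet on each $[j-1,j]$, the functions $\ln\beta_\pm-\gamma t$ have the same modulus of continuity and the same $p$-variations. No criterion based on these data alone can be both necessary and sufficient.
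- If $\gamma<c$ and $\delta_jn_j$ is nondecreasing, the bound (2) for $\beta_-$ at time $j$ is $\mathcal O((1+\delta_jn_j)e^{-\gamma j})$. So this estimate for monotone operators is attained by gradients.
- Take $n_j=\lfloor\sqrt j\rfloor$ and $\delta_j=\delta(\ln n_j)/n_j$. Then $\beta_-(t)\sim e^{\gamma t}$, and $\ln\beta_-$ has uniformly bounded $p$-variation on unit intervals for every $p>1$. Nevertheless the rate $\mathcal O(1/\beta)$ fails.

## 5 Discussion and conclusion

For every coefficient satisfying $(\mathbf H_{\rm osc})$, the gradient estimate of [1] can be improved to $(1+K)/\beta$. In infinite dimension, no estimate that is uniform in the starting time does better. Under $(\mathbf H_{\rm exp})$, no better estimate holds even with constants that depend on the objective and the trajectory.

Three questions are not settled here.

1. Without $(\mathbf H_{\rm exp})$, our worst trajectory starts at time $T-1$. We do not determine the worst case from a fixed initial time for slowly growing coefficients.
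2. Without the bound on $\sum o_k^2$, the proof of Theorem 3(a) still works with $K+(\sum_{k\le N}o_k^2)^{1/2}$ in place of $K$. We do not claim that this is sharp.
3. The dimension used by our construction grows with $K$, so the lower bound says nothing about a fixed finite dimension.

## Appendix. Proof of Lemma 2

Here $C$ depends only on $H$ and $\Gamma$. We first take $\sigma$ small, with $M=\sigma^{-5}$ an integer, and then take $Q_*$ large.

**Step 1: blocks.** Choose the integer $m$ with $\sigma Q/12<2^m\le\sigma Q/6$. For $0\le n<m$, put
$$\alpha_n=2^{(n-m)/2},\qquad Q_n=2^n/(\sigma\alpha_n).$$
Then $\sum\alpha_n^2<1$ and $\sum Q_n<5Q/12$. All the $Q_n$ are as large as we wish.

By Lemma 1(ii), a greedy choice gives consecutive blocks $I_n=\{p_n+1,\dots,p_{n+1}\}$, with $p_0=0$ and $q:=p_m\le\bar q$, such that
$$Q_n\le[h]_{I_n}\le Q_n+H.$$
Indeed, running out of indices would give $Q\le\sum(Q_n+2H)<Q$. Each block has length at least $Q_n^2/H^2\ge M$. Write $n(k)=n$ for $k\in I_n$, and $n(0)=0$.

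On each block, take $\psi$ and $a$ from Lemma 1(i) and (iii). Put $\psi_0=h_0$ and $\rho=h-\psi$. Define
$$\delta_k=\frac{|\Delta\psi_k|+|\rho_k\Delta a_k|}{Q_n}+\frac{\rho_k^2}{Q_n^2}+\frac1{|I_n|}\qquad(k\in I_n),$$
and $\delta_k=0$ for all other integers $k$. Then $1\le\sum_{I_n}\delta_k\le C$, and $\max\delta_k$ is as small as we wish.

**Step 2: a slowly turning direction.** Define an increasing sequence $(\theta_k)_{k\in\mathbb Z}$ by $\theta_0=0$ and
$$\Delta\theta_k=\frac{\sigma^{-3}}M\sum_l2^{-|k-l|/M}\delta_l.$$
Increments whose indices differ by at most $M$ are within a factor $2$ of each other. Moreover,
$$\theta_{k+M}-\theta_k\le\tfrac1{10},\qquad\sum_{I_n}\Delta\theta_k\le C\sigma^{-3},\qquad\theta_j-\theta_i\ge\tfrac12\sigma^{-3}\sum_{i\le l\le j}\delta_l\quad(j-i\ge M).\tag{17}$$
The second bound uses $|I_n|\ge M$. The third holds because each $l\in[i,j]$ is within distance $M$ of at least $M$ indices of $]i,j]$.

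In $L^2(\mathbb R)$, put
$$\zeta_k^0=\frac1M\sum_{l=k}^{k+M-1}\mathbf 1_{[\theta_l,\theta_l+1]},\qquad\zeta_k=\zeta_k^0/\|\zeta_k^0\|.$$
We have $0.9\le\|\zeta_k^0\|^2\le1$. The function $\zeta_k$ vanishes outside $[\theta_k,\theta_k+1.1]$ and is at least $1$ on $[\theta_{k+M},\theta_k+1]$. The sum defining $\Delta\zeta_k^0$ telescopes, so $\|\Delta\zeta_k^0\|^2\le4\Delta\theta_k/M$. Hence
$$\sum_{I_n}\|\Delta\zeta_k\|^2\le C\sigma^2.$$

**Step 3: the vectors.** Let $\bar\eta_k$ be the sum of the $\eta_l$ over $l\ge0$ with $k-2M<l\le k$. Then $\sum\bar\eta_k^2\le4M^2\sigma^{12}=4\sigma^2$. Put
$$\tilde w_0=\eta_0,\qquad\tilde w_k=\bar\eta_k+\sigma|\Delta a_k|+\|\Delta\zeta_k\|,\qquad w_k=12H\max_{0\le l\le q}(2/3)^{|k-l|}2^{n(l)}\tilde w_l.$$
The ratios $w_k/w_{k-1}$ lie in $[\frac23,\frac32]$, and $w_k\ge\bar\eta_k\ge\eta_k$. Since the blocks have length at least $M$,
$$\sum_{I_n}w_k^2\le C\sigma^24^n.\tag{18}$$
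In particular, $w_0\le1/\Gamma$.

Take orthonormal vectors $d,d_0,\dots,d_{m-1}$ orthogonal to $L^2(\mathbb R)$, and put $b=d+\sum\alpha_nd_n$. Set $A_0=0$ and, for $k\in I_n$,
$$A_k=\mu_n\sigma2^na_kd_n,\qquad z_k=\langle A_k,b\rangle=\mu_n4^na_k/Q_n,$$
$$V_k^2=1+2\sum_{1\le l\le k}\big(h_l\Delta z_l-2\Gamma w_l^2\big).\tag{19}$$
Also set $z_0=0$ and $V_0=1$. The factors $\mu_n$ are chosen successively so that $V_{p_{n+1}}^2=4^{n+1}$. Lemma 1(iii) and (18) give $\mu_n\in[1,2]$ and, for $p_n\le k\le p_{n+1}$,
$$\tfrac124^n\le V_k^2\le6\cdot4^n,\qquad\|A_k\|\le4\sigma2^n.$$
Thus $U_k=(V_k^2-\|A_k\|^2)^{1/2}$ lies in $[2^{n-1},3\cdot2^n]$. Define
$$v_k=A_k+U_k\zeta_k.$$
Only finitely many vectors occur, so they embed isometrically in any infinite-dimensional Hilbert space. We have $\|v_k\|=V_k$ and $\langle v_k,b\rangle=z_k\ge0$, and (V1) follows.

For $k\in I_n$, we have $|\Delta z_k|\le\|\Delta A_k\|\le2^{n+1}\sigma|\Delta a_k|$. From (19),
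$$|\Delta U_k|\le(2H+1)\|\Delta A_k\|+4\Gamma2^{-n}w_k^2.$$
Together with (18), this gives
$$\|\Delta v_k\|\le6H2^n\tilde w_k+4\Gamma2^{-n}w_k^2\le w_k,$$
which completes (V2). By (19) again,
$$\langle\Delta v_k,h_kb-v_k\rangle=2\Gamma w_k^2-\tfrac12\|\Delta v_k\|^2\ge\Gamma w_k^2.$$
This is (V3).

**Step 4: proof of (V4).** Let $i<j$ and $n=n(i)$.

*Case $\theta_j-\theta_i>2$.* Here $\zeta_j$ is orthogonal to every $\zeta_{i'}$ with $i'\le i$. Also $\langle A_j,A_{i'}\rangle=0$ unless $j$ and $i'$ lie in the same block. So, for $h$ and $v$ as in (5), $\langle v_j,v\rangle\le16\sigma^24^n$. Using $hz_j\ge0$ and (18), we obtain
$$\langle v_j-v_i,hb-v\rangle\ge V_i^2-V_iw_i-Hz_i-16\sigma^24^n\ge(\tfrac12-C\sigma)4^n\ge\tfrac14.$$
This is (5).

*Case $\theta_j-\theta_i\le2$.* By (17), $n(j)\le n+1$. Put $D=\|v_j-v_i\|^2$. Formula (19) gives the identity
$$\langle v_j-v_i,h_ib-v_i\rangle=\tfrac12D+2\Gamma\sum_{i<l\le j}w_l^2-X,\qquad X=\sum_{i<l\le j}(h_l-h_i)\Delta z_l.$$
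If $j-i<2M$, then $|h_l-h_i|\le\bar\eta_l\le w_l$ and $|\Delta z_l|\le w_l$. So $X\le\sum w_l^2$, and (4) holds.

Suppose now that $j-i\ge2M$. Summation by parts gives
$$X=\sum_{i<l\le j}(z_j-z_{l-1})\Delta\psi_l+\sum_{i<l\le j}\rho_l\Delta z_l-\rho_i(z_j-z_i).$$
The first two sums are at most $C4^n\sum_{i<l\le j}\delta_l$. Since $A_j-A_i$ lies in the span of the vectors $d_{n(i)}$ and $d_{n(j)}$, we have $|z_j-z_i|\le2\alpha_n\sqrt D$. The last term is therefore at most
$$\tfrac18D+8\alpha_n^2\rho_i^2\le\tfrac18D+8\sigma^{-2}4^n\delta_i.$$
Hence
$$X\le\tfrac18D+C\sigma^{-2}4^n\sum_{i\le l\le j}\delta_l.\tag{20}$$

On the interval from $\theta_{i+M}$ to $\min\{\theta_j,\theta_i+1\}$, we have $\zeta_i\ge1$ and $\zeta_j=0$ almost everywhere. This interval has length at least $\frac13(\theta_j-\theta_i)$. Indeed, $\theta_i+1-\theta_{i+M}\ge0.9$, and $\theta_{i+M}-\theta_i\le2(\theta_j-\theta_{i+M})$. So (17) gives
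$$D\ge\tfrac13U_i^2(\theta_j-\theta_i)\ge\tfrac1{24}\sigma^{-3}4^n\sum_{i\le l\le j}\delta_l.$$
For small $\sigma$, (20) then yields $X\le\frac14D$, and (4) holds. ∎
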